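# A Short Proof of Consistency for the Group Lasso with Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the consistency theorem of Jacob, Obozinski and Vert (2009) for the group lasso with overlap. The setting is least-squares regression in fixed dimension, with a positive definite limiting Gram matrix, centered i.i.d. noise of finite variance, a true vector whose optimal decomposition is unique, and a regularization parameter such that $\lambda_n\to0$ and $\lambda_n\sqrt n\to\infty$. An irrepresentable condition is then necessary for recovering the group-support, and its strict form is sufficient. Both directions follow from a single limit relation satisfied by the estimator. The proof uses only first-order optimality, compactness and the positivity of a Schur complement.

## 1. Introduction

Penalized least squares can identify the relevant covariates of a linear model when they are not too correlated with the others. For the lasso (Tibshirani, 1996), this requirement is made precise by the irrepresentable condition (Zhao & Yu, 2006). Bach (2008) obtained its analogue for the group lasso (Yuan & Lin, 2006), in which the covariates are split into disjoint groups.

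Jacob et al. (2009) allowed the groups to overlap, by writing the model as a sum of latent vectors, one per group, and penalizing the sum of their norms. Their main theoretical result (their Lemma 6) gives a necessary condition and a sufficient condition for selecting the correct groups. The estimator is an ordinary group lasso on duplicated covariates, but duplication makes the Gram matrix singular, so Bach's theorem does not apply. Their proof constructs an estimator restricted to the true support and checks that it solves the full problem. This requires the continuity of a dual solution, which they derive from conic duality, a second Lagrangian formulation and the nonsmooth implicit function theorem of Kumagai (1980). The extended analysis of Obozinski et al. (2011) relies on the theory of correspondences. Another route is the general theory of Fadili et al. (2018; 2019), which goes through convergence to a dual certificate of minimal norm.

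In this paper we prove both directions of the theorem by working with the estimator itself. We need no restricted estimator, no duality theorem and no limit for the full dual vector. The last step, which pairs the optimality conditions with the wrongly selected part of the estimate and discards a nonnegative Schur complement term, is borrowed from the analysis of the lasso by van de Geer & Bühlmann (2009, Lemma 6.2); see also Bühlmann & van de Geer (2011, Chapter 7). Our contribution is to observe that this step works for overlapping latent vectors, and that it reduces the rest of the theorem to a standard cluster point argument.

Sections 3 and 4 contain the whole proof, which invokes none of the results just cited.

## 2. Problem and notations

Let $\mathcal G$ be a family of subsets of $[1,p]$, called groups, whose union is $[1,p]$. We write $\|\cdot\|$ for the Euclidean norm. The restriction of $x\in\mathbb R^p$ to a set $A$ is written $x_A$, and is padded with zeros when we regard it as an element of $\mathbb R^p$. Submatrices are indexed likewise, a dot standing for all rows or all columns.

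A *decomposition* of $w\in\mathbb R^p$ is a tuple $\mathbf v=(v^g)_{g\in\mathcal G}$ of vectors such that $\operatorname{supp}(v^g)\subset g$ and $\sum_g v^g=w$. The penalty of Jacob et al. (2009) is

$$\Omega(w)=\min\Big\{\sum_{g\in\mathcal G}\|v^g\|\ :\ \mathbf v\text{ is a decomposition of }w\Big\}.\tag{1}$$

A decomposition is *optimal* if it attains this minimum, and it *uses* $g$ if $v^g\ne0$. The *group-support* of $w$ is the set of groups used by at least one optimal decomposition. Given an optimal decomposition of $w$, we can add each coordinate of $w'-w$ to a block whose group contains it. This shows that

$$\Omega(w')\le\Omega(w)+\|w'-w\|_1.\tag{2}$$

We observe $Y=X\bar w+\epsilon$, where $X\in\mathbb R^{n\times p}$ is deterministic and the entries of $\epsilon$ are i.i.d. with mean $0$ and variance $\sigma^2<\infty$. The quantities $p$, $\mathcal G$, $\bar w$ and $\sigma$ do not depend on $n$. For $\lambda_n>0$, the estimator $\hat w$ is a solution of

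$$\min_{w\in\mathbb R^p}\ R(w)+\lambda_n\Omega(w),\qquad R(w)=\frac1{2n}\|Y-Xw\|^2.\tag{3}$$

## 3. Using $\Omega$ as a penalty

Define the Gram matrix and the rescaled noise, error and negative gradient by

$$\Sigma_n=\frac{X^\top X}{n},\qquad \xi=\frac{X^\top\epsilon}{n\lambda_n},\qquad u=\frac{\hat w-\bar w}{\lambda_n},\qquad \alpha=-\frac{\nabla R(\hat w)}{\lambda_n}=\xi-\Sigma_nu.$$

The dependence of vectors on $n$ is left implicit. We need only the necessary half of the usual optimality conditions for the group lasso.

**Lemma 1.** *Let $\mathbf v$ be an optimal decomposition of $\hat w$. For every $g\in\mathcal G$ we have $\|\alpha_g\|\le1$, and $\alpha_g=v^g/\|v^g\|$ if $v^g\neq0$.*

*Proof.* By (1) and (3), $\mathbf v$ minimizes $R(\sum_gv^g)+\lambda_n\sum_g\|v^g\|$ over all tuples with $\operatorname{supp}(v^g)\subset g$. If $v^g\ne0$, setting the gradient in this block to zero gives $\alpha_g=v^g/\|v^g\|$. If $v^g=0$, replacing it by $t\alpha_g$ with $t>0$ changes the objective by $t\lambda_n(\|\alpha_g\|-\|\alpha_g\|^2)+O(t^2)$. This change is nonnegative, so $\|\alpha_g\|\le1$. $\square$

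## 4. Consistency

We make two assumptions.

1. **(H1)** $\Sigma_n\to\Sigma\succ0$.
2. **(H2)** $\bar w$ has a unique optimal decomposition $\bar{\mathbf v}$.

These are implied by the assumptions of Jacob et al. (2009), who take $\Sigma_n=\Sigma$ and require uniqueness throughout a neighborhood of $\bar w$.

Let $\mathcal G_1$ be the set of groups used by $\bar{\mathbf v}$, let $J=\bigcup_{g\in\mathcal G_1}g$, and let $\mathcal G_2=\mathcal G\setminus\mathcal G_1$. As in the original statement, let $\bar\alpha$ be a maximizer of $a^\top\bar w$ over the compact set $\{a:\|a_g\|\le1\text{ for all }g\in\mathcal G\}$. We begin with a deterministic lemma.

**Lemma 2.** *Assume (H1–2) and $\lambda_n\to0$. Fix a sequence of noise vectors for which $\xi\to0$, and for each $n$ a solution $\hat w$ of (3) with an optimal decomposition $\mathbf v$. Then*

$$\text{(i)}\ \ \alpha+\Sigma u\to0,\qquad\text{(ii)}\ \ \mathbf v\to\bar{\mathbf v},\qquad\text{(iii)}\ \ \alpha_J\to\bar\alpha_J.$$

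*Proof.* (i) The groups cover $[1,p]$, so $\alpha$ is bounded by Lemma 1. By (H1), $u=\Sigma_n^{-1}(\xi-\alpha)$ for large $n$, and $u$ is bounded too. Hence $\alpha+\Sigma u=\xi+(\Sigma-\Sigma_n)u\to0$.

(ii) Since $u$ is bounded, $\hat w=\bar w+\lambda_nu\to\bar w$, and (2) gives $\sum_g\|v^g\|\le\Omega(\bar w)+o(1)$. Thus $\mathbf v$ is bounded, and each of its cluster points is a decomposition of $\bar w$ of cost at most $\Omega(\bar w)$. By (H2), the only cluster point is $\bar{\mathbf v}$.

(iii) By (ii) and Lemma 1, $\alpha_g\to\bar v^g/\|\bar v^g\|$ for each $g\in\mathcal G_1$. To identify this limit, note that $\alpha$ is feasible for the problem defining $\bar\alpha$, so

$$\sum_{g\in\mathcal G_1}\bar\alpha_g^\top\bar v^g=\bar\alpha^\top\bar w\ \ge\ \lim_n\alpha^\top\bar w=\sum_{g\in\mathcal G_1}\|\bar v^g\|.$$

As $\|\bar\alpha_g\|\le1$, the Cauchy–Schwarz inequality forces $\bar\alpha_g=\bar v^g/\|\bar v^g\|$ for each $g\in\mathcal G_1$. $\square$

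Taking $\epsilon=0$ in the lemma shows that $\bar\alpha_J$ does not depend on the choice of maximizer. We set

$$\beta=\Sigma_{\cdot J}\Sigma_{JJ}^{-1}\bar\alpha_J,\qquad\text{so that}\qquad\beta_g=\Sigma_{gJ}\Sigma_{JJ}^{-1}\bar\alpha_J,$$

with the convention that such products are zero when $J$ is empty. The two conditions of Jacob et al. (2009) are

$$\forall g\in\mathcal G_2,\quad\|\beta_g\|\le1,\tag{C1}$$

$$\forall g\in\mathcal G_2,\quad\|\beta_g\|<1.\tag{C2}$$

**Theorem.** *Assume (H1–2), $\lambda_n\to0$ and $\lambda_n\sqrt n\to\infty$.*

1. *If (C1) fails, then with probability tending to one, $\operatorname{supp}(\hat w)\not\subset J$, so that every decomposition of $\hat w$ uses a group of $\mathcal G_2$.*
2. *If (C2) holds, then with probability tending to one, every optimal decomposition of $\hat w$ uses exactly the groups of $\mathcal G_1$.*

*In particular, (C1) is necessary and (C2) is sufficient for consistent estimation of the group-support of $\bar w$.*

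*Proof.* We have $\mathbb E\|\xi\|^2=\sigma^2\operatorname{tr}(\Sigma_n)/(n\lambda_n^2)\to0$. By Markov's inequality there are numbers $\delta_n\to0$ such that the events $\{\|\xi\|\le\delta_n\}$ have probability tending to one. It therefore suffices to prove each conclusion for all large $n$ along an arbitrary sequence as in Lemma 2. Indeed, if a conclusion failed somewhere on infinitely many of these events, we could choose such a sequence through the failures.

Consider the Schur complement

$$S=\Sigma-\Sigma_{\cdot J}\Sigma_{JJ}^{-1}\Sigma_{J\cdot}=\Sigma^{1/2}(I-\Pi)\Sigma^{1/2},$$

where $\Pi$ is the orthogonal projector onto the span of the columns of $\Sigma^{1/2}$ indexed by $J$. The matrix $S$ is positive semidefinite and annihilates every vector supported in $J$. In particular $S\bar w=0$, so $Su=\lambda_n^{-1}S\hat w$. By Lemma 2 (i) and (iii), $\Sigma_{J\cdot}u\to-\bar\alpha_J$, and therefore

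$$b:=\alpha+\lambda_n^{-1}S\hat w=(\alpha+\Sigma u)-\Sigma_{\cdot J}\Sigma_{JJ}^{-1}\Sigma_{J\cdot}u\ \longrightarrow\ \beta.\tag{4}$$

*Part 1.* Suppose that $\operatorname{supp}(\hat w)\subset J$ for infinitely many $n$. For these $n$ we have $b=\alpha$, so $\|b_g\|\le1$ for all $g$ by Lemma 1. Passing to the limit in (4) gives (C1).

*Part 2.* Let $z=\sum_{g\in\mathcal G_2}v^g$. The vector $\hat w-z$ is supported in $J$, so $z^\top S\hat w=z^\top Sz\ge0$. Using Lemma 1, then this inequality, then Cauchy–Schwarz, we obtain

$$\sum_{g\in\mathcal G_2}\|v^g\|\ =\ z^\top\alpha\ \le\ z^\top b\ \le\ \sum_{g\in\mathcal G_2}\|b_g\|\,\|v^g\|.\tag{5}$$

By (4) and (C2), for large $n$ we have $\|b_g\|<1$ for all $g\in\mathcal G_2$. Then (5) forces $v^g=0$ for all $g\in\mathcal G_2$. By Lemma 2 (ii), for large $n$ we also have $v^g\ne0$ for all $g\in\mathcal G_1$. $\square$

## 5. Graph lasso

Taking for $\mathcal G$ the edges of a graph without isolated vertices gives the graph lasso, to which the theorem applies directly. This case also shows that (H2) is strictly weaker than uniqueness in a neighborhood.

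Consider the disjoint union of a cycle on $\{1,2,3,4\}$ and the edge $\{5,6\}$, and let $\bar w=(0,0,0,0,1,1)$. Its only optimal decomposition uses the single edge $\{5,6\}$. With $\Sigma=I$ we have $\beta_g=0$ on the four other edges, so (H2) and (C2) hold.

For any $t>0$, however, the vector $(t,t,t,t,1,1)$ has several optimal decompositions. The norm of a vector supported on an edge is at least the sum of its entries divided by $\sqrt2$, so the cycle costs at least $2\sqrt2\,t$. Each of its two perfect matchings attains this cost.

## 6. Discussion

We have derived the consistency theorem from the limit (4) and the inequality (5). Overlap adds no step to the argument. Two groups of $\mathcal G_1$ may intersect, because we invert only Gram matrices of the original covariates. A group of $\mathcal G_2$ may meet $J$, because $S$ annihilates the part of $z$ supported in $J$ while the left side of (5) still counts its whole latent vector.

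Compared with Jacob et al. (2009), the proof dispenses with strong duality, the implicit function theorem, and the restricted estimator, whose convergence they take from Knight & Fu (2000). It also needs none of the continuity theory for set-valued maps used by Obozinski et al. (2011), who obtain additional partial recovery results that we do not consider. The only continuity required in Lemma 2 (iii) is that of $x\mapsto x/\|x\|$ away from zero.

The general theories cover many more penalties, but leave more work in this case. The theorem of Vaiter et al. (2014) requires a partly smooth penalty and a design that is injective on the active subspace. The first property would have to be established for $\Omega$, while after duplication the second fails as soon as two active groups intersect.

The results of Fadili et al. (2018; 2019) allow singular designs and, like (H2), ask for uniqueness only at the true vector. To follow their route, one proves that the whole dual vector converges to the solution of an auxiliary minimal-norm problem, identifies that solution with the duplicated form of $\beta$ under (C2), and argues separately for necessity. Here the auxiliary problem is never introduced, since (4) uses the limit of $\alpha$ only on $J$, where it can be read off the latent vectors.

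Like the original theorem, our statement concerns fixed $p$ and makes no claim in the boundary case where (C1) holds and (C2) fails.

## References

Bach, F. (2008). Consistency of the group lasso and multiple kernel learning. *J. Mach. Learn. Res.*, 9, 1179–1225.

Bühlmann, P., & van de Geer, S. (2011). *Statistics for high-dimensional data*. Springer.

Fadili, J., Garrigos, G., Malick, J., & Peyré, G. (2019). Model consistency for learning with mirror-stratifiable regularizers. *Proc. AISTATS*, PMLR 89. arXiv:1803.08381.

Fadili, J., Malick, J., & Peyré, G. (2018). Sensitivity analysis for mirror-stratifiable convex functions. *SIAM J. Optim.*, 28. arXiv:1707.03194.

Jacob, L., Obozinski, G., & Vert, J.-P. (2009). Group lasso with overlap and graph lasso. *Proc. 26th ICML*, 433–440.

Knight, K., & Fu, W. (2000). Asymptotics for lasso-type estimators. *Ann. Statist.*, 28, 1356–1378.

Kumagai, S. (1980). An implicit function theorem: Comment. *J. Optim. Theory Appl.*, 31, 285–288.

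Obozinski, G., Jacob, L., & Vert, J.-P. (2011). Group lasso with overlaps: the latent group lasso approach. arXiv:1110.0413.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B*, 58, 267–288.

Vaiter, S., Peyré, G., & Fadili, J. (2014). Model consistency of partly smooth regularizers. arXiv:1405.1004.

van de Geer, S., & Bühlmann, P. (2009). On the conditions used to prove oracle results for the lasso. *Electron. J. Stat.*, 3, 1360–1392.

Yuan, M., & Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B*, 68, 49–67.

Zhao, P., & Yu, B. (2006). On model selection consistency of lasso. *J. Mach. Learn. Res.*, 7, 2541–2563.
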